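# UNDECIDABILITY OF CONVERGENCE FOR THE SELF-CONSISTENT FIELD ITERATION WITH DAMPED CHARGE MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-consistent field (SCF) iteration with charge mixing is the standard solver for the Kohn-Sham (KS) equation, and its convergence is often called unpredictable. We prove that this is true in the sense of computability theory. Consider Pulay (Anderson) mixing in exact arithmetic, with any damping parameter in $(0,1)$, any finite depth and any finite bound on the mixing coefficients; depth zero is simple mixing. We construct a finite-difference KS system with one occupied orbital and a local external potential, together with a sequence of rational initial densities, such that the iteration converges from the $\nu$-th density if and only if a prescribed program stops on the input $\nu$. The exchange-correlation potential may be any function with the growth and smoothness of the Dirac exchange. It may also be zero, in which case the KS equation has a unique solution. Hence no algorithm decides convergence from the initial density, even for one fixed system, and no computable function bounds the iteration count of the convergent runs. The potential is specially designed and depends on the mixing parameters.

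**Key words.** Density functional theory, Kohn-Sham equation, SCF iteration, Pulay mixing, Anderson acceleration, Undecidability

**AMS subject classifications.** 65H10, 65F15, 65Z05, 03D35, 68Q17

## 1. Introduction.

The Kohn-Sham (KS) equation asks for a charge density which is reproduced by the lowest eigenvectors of its own Hamiltonian. It is usually solved by the self-consistent field (SCF) iteration, in which each new input density is a combination of earlier inputs and outputs. The most common rule for choosing the combination is due to Anderson [1] and Pulay [15]. Wen, Milzarek, Ulbrich and Zhang [18] pointed out that SCF with such heuristics behaves unpredictably and has no general theory, and they replaced it by a regularized iteration with guaranteed convergence to stationarity. This leaves open whether some criterion could tell when charge mixing itself converges.

The available criteria are sufficient conditions or local statements. SCF and simple mixing converge under assumptions on the spectral gap, the damping or the initial guess [2, 4, 11, 20]. Anderson's method converges locally for smooth contractions if its coefficients stay bounded [17], and adaptive variants are analyzed in [6]. On the negative side, undamped SCF can oscillate between two states [5], and chaos has been observed numerically for a model energy [4]. Anderson acceleration of depth one can cycle on a strongly convex function [12]. The hardness results in [16, 19] concern the minimal energy rather than an iteration, and the undecidability of the spectral gap [9] concerns a limit of infinitely many particles. None of these results excludes a convergence test for SCF.

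In the present paper, we show that no such test exists. Fix a damping parameter in $(0,1)$, a depth, a finite bound on the mixing coefficients and a program. Theorem 5.4 gives a KS system on a periodic finite-difference grid, with one occupied orbital and a local external potential, on which Pulay mixing executes the program. The input of the program is encoded in the initial density. If the program stops, the iteration converges R-linearly; otherwise the residual stays above a positive constant. This holds with the Dirac exchange, and also in the convex model without exchange-correlation. The lowest eigenvalue is simple at every step. Thus the phenomenon needs neither multiple solutions, nor degenerate levels, nor a growing system. To our knowledge, it is the first undecidability result for SCF or for Anderson acceleration.

Finite-dimensional maps which simulate computers are well known [3, 14]. We use the counter programs of Minsky [13] and Conway [8]. Storing a counter in an exponentially small amplitude, and restoring it from time to time, is an idea of Kilian and Siegelmann [10]. The realization of a matrix by weakly coupled wells is in the spirit of Colin de Verdière [7]. The difficulty here is that the map cannot be chosen. The Laplacian, the symmetric positive semidefinite Coulomb interaction and the least-squares rule are all prescribed, and only the grid and the external potential are free.

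The paper is organized as follows. Section 2 describes the model, the iteration and the ideas of the construction. Section 3 shows that approximate analog counters can run a program forever. Section 4 builds a model with finitely many wells and realizes it by a local potential. Section 5 analyzes Pulay mixing on this system and proves the main theorem.

**1.1. Notation.** The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. For densities we write the Euclidean norm as $\|\cdot\|$. It will be multiplied by a constant in Section 4, which does not affect the iteration. Inequalities between vectors and scalar functions of vectors are meant entrywise. A probability vector is nonnegative with sum one. The $C^2$ norm of a map is the supremum of its norm and of the operator norms of its first two derivatives. Given commuting involutions $\sigma_1,\sigma_2$, an object is *invariant* if both preserve it, and a map is *equivariant* if it commutes with both.

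## 2. Background and Motivation.

**2.1. The Kohn-Sham Equation and Charge Mixing.** Consider the periodic grid $\mathbb Z_{N'}^2\times\mathbb Z_N$ with mesh sizes $h',h',h$ and volume element $\mathrm{vol}=h'^2h$. The seven-point negative Laplacian is
$$L=h'^{-2}L_\perp+h^{-2}L_\parallel,$$
where $L_\perp$ and $L_\parallel$ are the graph Laplacians of the cross-section $\mathbb Z_{N'}^2$ and of the axis $\mathbb Z_N$. For a local potential $V$ and a real vector $\rho$, the Hamiltonian is
$$H(\rho)=\tfrac12L+\operatorname{diag}\big(V+L^\dagger\rho/\mathrm{vol}+\mu_{xc}(\rho/\mathrm{vol})\big). \tag{2.1}$$
This is the Hamiltonian of [18], with the volume element made explicit and without nonlocal projectors. We assume:

ASSUMPTION 2.1. *The function $\mu_{xc}:\mathbb R\to\mathbb R$ is continuous, is $C^2$ on $(0,\infty)$, and for some $C$ satisfies*
$$|\mu_{xc}(t)|\le C|t|^{1/3}\quad(t\in\mathbb R),\qquad |\mu_{xc}^{(j)}(t)|\le Ct^{1/3-j}\quad(t>0,\ j=1,2).$$

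Examples are $\mu_{xc}=0$ and the Dirac exchange, which is a negative multiple of $\max\{t,0\}^{1/3}$.

We take one occupied orbital. By the Perron-Frobenius theorem, the lowest eigenvalue of $H(\rho)$ is simple and has a positive unit eigenvector $\psi$. The output density is $R(\rho)=\psi^2$, and the KS equation is
$$R(\rho)=\rho. \tag{2.2}$$
For $\mu_{xc}=0$ it has exactly one solution. Existence follows from Brouwer's theorem. For two solutions, the variational principle gives $\langle\rho-\tilde\rho,L^\dagger(\rho-\tilde\rho)\rangle\le0$, so they coincide.

Throughout the paper we fix a damping parameter $\beta\in(0,1)$, an integer depth $m\ge0$ and a bound $M\in[1,\infty)$, and we set $\lambda=1-\beta$.

---

**Algorithm 1: SCF with Pulay Mixing**

Input $\rho_0$. **For** $k=0,1,2,\dots$ **do**

**S1** Compute $r_k=R(\rho_k)-\rho_k$. The sums below run over the *window* $\max\{0,k-m\}\le j\le k$.

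**S2** Consider the problem
$$\min_c\ \Big\|\sum c_jr_j\Big\|^2\quad\text{s.t.}\quad\sum c_j=1. \tag{2.3}$$
If it has a unique solution and this solution satisfies $\sum|c_j|\le M$, take it. Otherwise take any $c$ with
$$\sum c_j=1,\qquad\sum|c_j|\le M,\qquad\Big\|\sum c_jr_j\Big\|\le\|r_k\|. \tag{2.4}$$

**S3** Set $\rho_{k+1}=\sum c_j\big(\lambda\rho_j+\beta R(\rho_j)\big)$.

---

Condition (2.4) holds at every step. The bound $M$ is the one assumed in the local theory [17]. Our results hold for every way of enforcing it in S2, for example by falling back to simple mixing. For $m=0$ the algorithm is $\rho_{k+1}=\lambda\rho_k+\beta R(\rho_k)$.

**2.2. Our Motivation.** In a potential with many separated wells, the ground state occupies the lowest well. Assign orthonormal vectors $p_f$ to the nodes of a directed graph, and assign to each edge $e=(f,f')$ a well whose charge, in the Coulomb inner product, is
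$$d_e=(p_{f'}-\lambda p_f)/\beta. \tag{2.5}$$
At the input $p_f$, the Hartree energy $\langle d_e,p_f\rangle$ is negative exactly for the edges leaving $f$. Mixing then produces $\lambda p_f+\beta d_e=p_{f'}$. Thus damping turns a symmetric interaction into a walk on a directed graph.

Unbounded memory comes from symmetry. If the potential has two symmetries, a density can break each of them by an arbitrarily small amount, and the logarithms of these amounts serve as counters. Finally, we insert $m$ *decoy* outputs with very large residuals between any two useful outputs. Problem (2.3) gives them tiny weights, so that $m+1$ steps of Pulay mixing act like one step of simple mixing.

## 3. Simulation of Counter Programs.

**3.1. The Flow Chart.** A *program* is a finite list of positive fractions. In one *round*, it multiplies an integer $\nu\ge1$ by the first fraction for which the product is an integer. It *stops* if there is no such fraction. For every recursively enumerable set $\mathcal A$, there are a program and an integer $\nu_0$ such that the program stops on the input $\nu_02^j$ if and only if $j\in\mathcal A$. This is Conway's encoding of register machines [8, 13].

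Fix a program, a rational $\omega\in(\sqrt\lambda,1)$, and
$$\delta=\frac{\beta(1-\omega)^2}{16(m+1)},\qquad T\in\mathbb N\ \text{ with }\ \lambda^{T-1}\le\frac{\delta}{48}. \tag{3.1}$$
Let $N_0$ be a common denominator of the fractions and write $\nu=N_0k+j$ with $0\le j<N_0$. The residue $j$ determines whether the program stops and, if it does not, which fraction $n_j/N_0$ applies. The new value is $n_jk+n_jj/N_0$.

We implement this by a finite directed graph acting on two counters $\nu_1,\nu_2$. An edge $e$ adds $\Delta_{ei}\in\{-1,0,1\}$ to counter $i$, and it is *idle* if it changes neither counter. A *test node* for counter $i$ has two idle outgoing edges. One of them, the *zero edge of counter $i$*, is taken exactly when $\nu_i=0$. The stop node has no outgoing edge, and all remaining nodes have one.

1. An idle *start edge* leads from the start node to test node $0$ of the division loop. The initial counters are $(\nu,0)$.
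2. The *division loop* is a cycle through test nodes $0,\dots,N_0-1$ for counter 1. Between consecutive tests it decrements $\nu_1$, and just before returning to node $0$ it increments $\nu_2$. It is left at node $j$ with counters $(0,k)$.
3. If the program stops at the residue $j$, this exit leads to the stop node. Otherwise it leads to the test node for counter 2 of the $j$-th *multiplication loop*. Each pass of this loop decrements $\nu_2$ once and increments $\nu_1$ exactly $n_j$ times. Its zero edge is followed by $n_jj/N_0$ increments of $\nu_1$ and a return to test node $0$.

Insert idle edges so that every directed cycle has length at least $T$. In each division or multiplication loop, mark one idle edge which does not leave a test node as its *tuning edge*. The *run* on the input $\nu$ is the sequence $e_0,e_1,\dots$ of edges taken. It has the following properties.

- **(P1)** The counters are nonnegative, and two uses of the same edge are at least $T$ steps apart.
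- **(P2)** During a stay in a loop, each counter is monotone and changes in every full pass.
- **(P3)** A stretch of the run without a zero edge of counter $i$ consists of at most two stays in loops and a bounded number of further edges.

We store $\nu_i$ in an amplitude $a_i$ with $|a_i|\approx\omega^{\nu_i}$. Let $S$ be the cube of parameters $s=(s_{ei})$ with $|s_{ei}|\le1-\omega$, indexed by the tuning edges and $i=1,2$. The gain $g_{ei}$ is $1+s_{ei}$ on tuning edges and $\omega^{\Delta_{ei}}$ on all others, so that $\omega\le g_{ei}\le1/\omega$. Let $\operatorname{sg}:\mathbb R\to[-1,1]$ be an odd $C^3$ function equal to the sign outside $(-\frac12,\frac12)$. The ideal update of an amplitude is
$$\Phi_{ei}(a_i)=\begin{cases}\lambda a_i-(1+\lambda)\operatorname{sg}(a_i),&\text{if $e$ is a zero edge of counter $i$},\\ -g_{ei}a_i,&\text{otherwise.}\end{cases}$$

**3.2. Approximate Counters.** An SCF map can realize $\Phi_{ei}$ only approximately, and it carries further variables $w$. The next lemma shows that finitely many conditions on $s$ prevent the errors from accumulating. Its constants do not depend on the dimension of $w$.

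For each edge $e$, let $W_e$ be a finite-dimensional normed space with commuting linear isometric involutions $\sigma_1,\sigma_2$. Let $\Omega_e\subset W_e$ be nonempty, compact, convex, invariant and contained in the ball of radius $\Lambda$. On $\mathbb R^2\times W_e$ we use the maximum norm, and $\sigma_i$ also changes the sign of $a_i$. For consecutive edges $e,e'$ and $s\in S$, let
$$F_{ee'}=(A_1,A_2,G):[-2,2]^2\times\Omega_e\to\mathbb R^2\times\Omega_{e'}$$
be an equivariant $C^2$ map. We require that it depend continuously on $s$ in the $C^1$ norm, and that
$$\|A_i-\Phi_{ei}\|_{C^2}\le\varepsilon,\qquad\|D_wG\|\le\theta,\qquad\|DG\|,\ \|D^2G\|\le\Lambda. \tag{3.2}$$

LEMMA 3.1. *Let $0<\theta<\omega$ and $\Lambda\ge1$. There are $\varepsilon_0,C_0>0$, depending only on $\theta,\Lambda,\beta,\omega$ and the flow chart, such that for any maps as above with $\varepsilon\le\varepsilon_0$, some $s\in S$ has the following property. Let $e_0,e_1,\dots$ be the run on any input $\nu$. Apply $F_{e_0e_1},F_{e_1e_2},\dots$ to a point $(a,w)$ with $w\in\Omega_{e_0}$ and*
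$$\big||a_1|\omega^{-\nu}-1\big|\le\varepsilon,\qquad\big||a_2|-1\big|\le\varepsilon,\qquad\|w-\sigma_1w\|\le\Lambda|a_1|. \tag{3.3}$$
*Then, before each edge of the run, the amplitudes and the counters satisfy*
$$\big||a_i|\omega^{-\nu_i}-1\big|\le C_0\varepsilon,\qquad i=1,2. \tag{3.4}$$

*Proof.* Fix $i$ and a map $F=F_{ee'}$, where $e$ is not a zero edge of counter $i$. For $\zeta=(a,w)$, let $J(\zeta)$ be the mean of $DF$ over the segment from $\sigma_i\zeta$ to $\zeta$. Let $1_i$ be the $i$-th unit vector of $\mathbb R^2$. For $v\in W_e$, denote the $A_i$ component of $J(\zeta)(1_i,v)$ by $-\gamma(\zeta,v)$, and its $G$ component by $-\gamma(\zeta,v)U(\zeta,v)$. Equivariance gives
$$F(\zeta)-\sigma_iF(\zeta)=J(\zeta)(\zeta-\sigma_i\zeta).$$
Hence the amplitude and the *slope* $v=(w-\sigma_iw)/(2a_i)$ are updated by
$$a_i^+=-\gamma(\zeta,v)\,a_i,\qquad v^+=U(\zeta,v).$$

Fix $\theta_1\in(\theta/\omega,1)$ and consider the ball $\|v\|\le2\Lambda/(\omega(1-\theta_1))$. On this ball, (3.2) shows that $\gamma=g_{ei}+O(\varepsilon)$ and that $\gamma$ has Lipschitz constant $O(\varepsilon)$ in $(\zeta,v)$. Also $\|U\|\le(\Lambda+\theta\|v\|)/\gamma$. For small $\varepsilon$, the map $U$ therefore preserves the ball, and has Lipschitz constant $\theta_1$ in $v$ and $O(1)$ in $\zeta$.

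We next choose $s$. The invariant points, which have $a=0$, are mapped to invariant points. On them $G$ is a contraction, so each loop has a unique periodic orbit $(0,w_e^*)$ of invariant points. Over this orbit, $U$ has a unique periodic orbit $v_{ei}^*$ in the ball. The corresponding multipliers $\gamma_{ei}^*$ are continuous in $s$. For every loop and $i=1,2$, we require
$$\prod_{e\in\text{loop}}\gamma_{ei}^*=\prod_{e\in\text{loop}}\omega^{\Delta_{ei}}. \tag{3.5}$$
If $\hat e$ is the tuning edge of the loop, this reads $s_{\hat ei}=\prod_e(g_{ei}/\gamma_{ei}^*)-1$. The right-hand side is $O(\varepsilon)$ uniformly on $S$. By Brouwer's theorem, (3.5) has a solution. Fix any solution; it satisfies $s=O(\varepsilon)$.

We prove (3.4) by induction along the run, assuming only that its left-hand side has so far been at most $\frac12$. The slopes lie in the ball initially by (3.3). They also lie in it after a zero edge of their counter, because then $|a_i|\ge\frac12$. Hence they always lie in it.

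Consider a stay in a loop, with steps indexed by $j$. By (P1) and (P2), the sum of $|a_1|+|a_2|$ over the stay is $O(1)$, whatever its length. Comparison with the periodic orbits gives
$$\begin{aligned}\|w_{j+1}-w_{j+1}^*\|&\le\theta\|w_j-w_j^*\|+O(|a_{1,j}|+|a_{2,j}|),\\ \|v_{j+1}-v_{j+1}^*\|&\le\theta_1\|v_j-v_j^*\|+O(\|w_j-w_j^*\|+|a_{1,j}|+|a_{2,j}|).\end{aligned}$$
Both distances therefore have sums $O(1)$, and $\sum_j|\gamma_j-\gamma_j^*|=O(\varepsilon)$. By (3.5) and (P3), on any stretch without a zero edge of counter $i$,
$$\prod_j\gamma_j=(1+O(\varepsilon))\prod_j\omega^{\Delta_{e_ji}}.$$
Thus the error in (3.4) grows by at most $C_1\varepsilon$ over the whole stretch.

A zero edge maps $|a_i|$ to $1+\lambda-\lambda|a_i|$, up to $\varepsilon$. So the errors $E,E^+$ just after two successive zero edges of counter $i$ satisfy $E^+\le\lambda(E+C_1\varepsilon)+\varepsilon$. Since the initial error is at most $\varepsilon$, these errors never exceed $(1+C_1)\varepsilon/\beta$. This proves (3.4) with $C_0=C_1+(1+C_1)/\beta$, and closes the induction for small $\varepsilon$. ∎

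## 4. Construction of the Potential.

**4.1. A Model with Finitely Many Wells.** Let $\varepsilon>0$ be small. The wells come in *blocks* of four, labeled by $\tau\in\{\pm1\}^2$, and $\sigma_i$ changes the sign of $\tau_i$. Each edge $e$ has a *main block* $(e,0)$. Unless it is the start edge, it also has *decoy blocks* $(e,1),\dots,(e,m)$. There is an *initial block*, which we treat as the main block of a fictitious idle edge from the start node to itself. There is also a *final block*. Let $I$ be the set of all wells.

Take a Euclidean space with an orthonormal basis consisting of vectors $p^1,p^2$, one vector $p_{e,l}$ for each decoy block, and one vector $p_f$ for each node other than the stop node. Set $p_{e,0}=0$ and $p_{\rm stop}=0$. Let $\sigma_i$ change the sign of $p^i$ and fix the other basis vectors. Define $d_e$ by (2.5), put $\chi=(1+\lambda)/\beta$ and $\chi_{ei}=(g_{ei}+\lambda)/\beta$, and set
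$$(D_{ei},t_{ei})=\begin{cases}(\chi,\,0),&\text{if $e$ is a zero edge of counter $i$},\\ \big(\varepsilon^{-1},\,\varepsilon^{-2}/\chi_{ei}\big),&\text{otherwise.}\end{cases}$$
The well $b=(e,l,\tau)$ carries the vector
$$d_b=\varepsilon^{-3/2}d_e+\varepsilon^{-2}p_{e,l}+\tau_1D_{e1}p^1+\tau_2D_{e2}p^2.$$

Let $H_s$ be the following block diagonal matrix on $\mathbb R^I$. In the block $(e,l)$, two wells which differ only in $\tau_i$ are coupled by $-t_{ei}$. The diagonal entries are $t_{e1}+t_{e2}+v_{e,l}$, where
$$v_{e,l}=\frac{\lambda}{2\beta\varepsilon^3}-l\delta+\begin{cases}\frac\chi2\big(1-\frac14(1-\omega)^2\big),&\text{if $e$ is a zero edge},\\0,&\text{otherwise.}\end{cases}$$
In the final block we take $d_b=0$, couplings $-1$ and diagonal entries $2$. For an occupation vector $Y\in\mathbb R^I$, the Hamiltonian of the model is
$$H_s+\operatorname{diag}\Big(\Big\langle d_b,\sum_{b'}Y_{b'}d_{b'}\Big\rangle\Big)_{b\in I}. \tag{4.1}$$
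When its lowest eigenvalue is simple, let $R_0(Y)$ be the entrywise square of the unit eigenvector.

Write $Y=(y,\varepsilon^4z)$, where $z$ belongs to the decoy wells and $y$ to the others. Let $\bar z_{e,l}$ be the sum of $z$ over a block, with $\bar z_{e,0}=0$. Define
$$\|Y\|^2=|y|^2+\varepsilon^4|z|^2,\qquad P(Y)=\sum Y_{e,l,\tau}\,d_e,\qquad a_i(Y)=\sum Y_{e,l,\tau}\,\tau_iD_{ei}, \tag{4.2}$$
where the sums omit the final block.

Up to a constant, each block of (4.1) is a Kronecker sum of two $2\times2$ matrices. Its lowest eigenvalue, or *level*, is
$$E_{e,l}=v_{e,l}+\varepsilon^{-3}\langle d_e,P(Y)\rangle+\bar z_{e,l}+\sum_{i=1}^2\Big(t_{ei}-\sqrt{t_{ei}^2+D_{ei}^2a_i^2}\Big), \tag{4.3}$$
and the gap within the block is $2\min_i\sqrt{t_{ei}^2+D_{ei}^2a_i^2}$. The squared eigenvector is
$$Q_\tau=\tfrac14(1+\tau_1\varpi_1)(1+\tau_2\varpi_2),\qquad \varpi_i=\begin{cases}-\operatorname{sign}a_i,&t_{ei}=0,\\[2pt] -\dfrac{\varepsilon\chi_{ei}a_i}{\sqrt{1+\varepsilon^2\chi_{ei}^2a_i^2}},&t_{ei}>0,\end{cases} \tag{4.4}$$
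and its amplitudes are $D_{ei}\varpi_i$. The final block always has level zero. Its squared eigenvector $Q_*$ is uniform on that block, and $R_0(Q_*)=Q_*$.

**4.2. Realization by a Local Potential.** In this subsection $\varepsilon$ is fixed, and a second parameter $\eta$ measures the precision.

LEMMA 4.1. *Let Assumption 2.1 hold. There are a grid with commuting involutive symmetries $\sigma_1,\sigma_2$ and probability vectors $q_b$, $b\in I$, with disjoint supports, such that $Y\mapsto\sum Y_bq_b$ is equivariant. After the Euclidean norm is multiplied by a constant, this map is an isometry for (4.2). Identify $Y$ with its image, and decompose vectors orthogonally as $\rho=Y+\xi$.*

*For every small $\eta>0$, there are mesh sizes, invariant potentials $V_s$, a positive vector $\underline\rho$, an invariant norm $\|\xi\|_\eta$, and equivariant $C^2$ maps $\mathcal E_s$ on $\mathbb R^I\times\{\|\xi\|_\eta\le1\}$, depending continuously on $s$. The following statements hold as $\eta\to0$, uniformly in $s\in S$.*

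*(i) We have $\|\xi\|\le o(1)\|\xi\|_\eta$. With respect to the norm $\|Y\|+\|\xi\|_\eta$, both $\underline\rho$ and the $C^2$ norm of $\mathcal E_s$ tend to zero.*

*(ii) Every probability vector $\rho$ satisfies $R(\rho)\ge\underline\rho$. If moreover $\rho\ge\underline\rho$, $\|Y\|\le2$, $\|\xi\|_\eta\le1$, and the two lowest eigenvalues of (4.1) differ by at least $\delta/4$, then*
$$R(\rho)=R_0(Y)+\mathcal E_s(Y,\xi).$$

*(iii) If $(\rho,s)$ tends to a point $(Y,s')$ at which the lowest eigenvalue of (4.1) is simple, then $R(\rho)\to R_0(Y)$.*

*(iv) There are a ball $\mathcal B$ about $Q_*$, independent of $\eta$, and solutions $\rho_*\to Q_*$ of (2.2), such that $\|R(\rho)-\rho_*\|\le o(1)\|\rho-\rho_*\|$ on $\mathcal B$.*

*Proof. Step 1: the wells.* In the cross-section, assign to each block a square ring $\max\{|x_1|,|x_2|\}=k$. Let the radii be consecutive even integers larger than $4\varepsilon^{-4}$, and let $N'$ exceed twice the largest radius by at least four. Removing the four *links* $(\pm k,0),(0,\pm k)$ splits a ring into four connected arcs, labeled by $\tau=(\operatorname{sign}x_1,\operatorname{sign}x_2)$. The well $b$ is its arc times $\mathbb Z_N$. Distinct wells are not adjacent. All other grid points form the *barrier*. For even $N$, set
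$$\sigma_1x=(-x_1,x_2,-x_3),\qquad\sigma_2x=(x_1,-x_2,N/2-x_3).$$

Send $p^1$ to a multiple of $\sin(2\pi x_3/N)$, and $p^2$ to a multiple of $\cos(2\pi x_3/N)$. Send the remaining basis vectors to multiples of $\cos(4\pi jx_3/N)$, $j=1,2,\dots$. For large $N$ and suitable multiples, this defines an equivariant linear map $\iota$ into the functions of mean zero, with
$$N'^{-2}\langle\iota d,L_\parallel^\dagger\iota d'\rangle=\langle d,d'\rangle.$$
Choose $\kappa>0$ with $\kappa|\iota d_b|\le1/(2N)$ for all $b$, and put $\phi_b^\parallel=(1/N+\kappa\iota d_b)^{1/2}$. Let $\phi_b^\perp$ be a positive unit vector on the arc, and set
$$\phi_b=\phi_b^\perp\otimes\phi_b^\parallel,\qquad q_b=\phi_b^2.$$

The sum of the fourth powers of $\phi_b^\parallel$ lies in $[1/N,2/N]$. That of $\phi_b^\perp$ can be given any value in $[\varepsilon^4/4,1)$. We can therefore choose the $\phi_b^\perp$ equivariantly so that $|q_b|^2=1/(2N)$ for decoy wells and $|q_b|^2=\varepsilon^4/(2N)$ for the others. This gives the isometry.

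Take $h=\alpha^3$ and $h'=\alpha^4$, where $\alpha$ will be small depending on $\eta$. Then
$$\alpha^5H(\rho)=\tfrac12(\alpha^{-3}L_\perp+\alpha^{-1}L_\parallel)+\operatorname{diag}(\alpha^5V_s+u),\qquad u=K_\alpha\rho+\mu_\alpha(\rho), \tag{4.5}$$
where $K_\alpha=(\alpha^{-2}L_\perp+L_\parallel)^\dagger$ and $\mu_\alpha(t)=\alpha^5\mu_{xc}(\alpha^{-11}t)$. The function $\mu_\alpha$ satisfies Assumption 2.1 with the constant $C\alpha^{4/3}$. As $\alpha\to0$, the matrix $K_\alpha$ tends to $K_0$, which averages over the cross-section and then applies $L_\parallel^\dagger$. Hence
$$\langle q_b,K_0q_{b'}\rangle=\kappa^2\langle d_b,d_{b'}\rangle. \tag{4.6}$$

*Step 2: the potential.* Let $L_b$ be the principal submatrix of $\frac12(\alpha^{-3}L_\perp+\alpha^{-1}L_\parallel)$ on the well $b$. Define
$$\alpha^5V_s=\begin{cases}-(L_b\phi_b)/\phi_b+C_b&\text{on the well }b,\\ \alpha^{-6}B&\text{on the barrier},\end{cases}$$
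where $B>0$ depends only on $(x_1,x_2)$ and the $C_b$ are constants. By the Perron-Frobenius theorem in each factor, $L_b-\operatorname{diag}((L_b\phi_b)/\phi_b)$ has kernel spanned by $\phi_b$. Its other eigenvalues exceed a positive constant times $1/\alpha$.

Let $\mathcal J$ be the adjacency matrix from the wells to the barrier, and put
$$\widehat H_{bb'}=C_b\,\mathbf 1_{b=b'}-\tfrac14\langle\mathcal J\phi_b,B^{-1}\mathcal J\phi_{b'}\rangle.$$
Each link touches exactly two arcs, which differ in one sign $\tau_i$. If the corresponding entry of $H_s$ is nonzero, choose $B$ on the link so that its contribution to that entry of $\widehat H$ equals the entry of $\kappa^2H_s$. Elsewhere take $B=1/\eta$. Choose $C_b$ so that $\widehat H$ and $\kappa^2H_s$ have the same diagonal. Then $V_s$ is invariant, and
$$\widehat H=\kappa^2H_s+O(\eta). \tag{4.7}$$
The off-diagonal entries of $\widehat H$ are nonpositive. This matrix is irreducible, because the links connect each block and consecutive rings have common barrier neighbors.

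*Step 3: the limit $\alpha\to0$ for fixed $\eta$.* Regard $u$ in (4.5) as a free variable, and let $\mathcal D(u)$ be the ground state density. Let $u$ and the spectral parameter $E$ range over bounded complex sets.

First eliminate the barrier points from the eigenvalue equation. Their block is $\alpha^{-6}(B+O(\alpha^3))$, and their coupling to the wells is $-\frac12\alpha^{-3}\mathcal J$. The elimination therefore adds $-\frac14\mathcal J^\top B^{-1}\mathcal J+O(\alpha^3)$. Next eliminate the orthogonal complement of the $\phi_b$, on which the inverse is $O(\alpha)$. The remaining Schur complement is
$$\widehat H+\operatorname{diag}(\langle q_b,u\rangle)-E+O(\alpha).$$
All terms are holomorphic, so the error estimates extend to derivatives.

For real $u,E$, the eliminated blocks are positive definite. Hence the lowest eigenvalue is the smallest $E$ at which the Schur complement is singular. The matrix $\widehat H+\operatorname{diag}(\langle q_b,u\rangle)$ has a simple lowest eigenvalue with a positive unit eigenvector $\widehat\psi$. By the implicit function theorem, the ground state $\psi$ converges on the wells to $\sum\widehat\psi_b\phi_b$, in $C^2$ on bounded sets of real $u$.

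Let $n(x)$ be the graph distance from $x$ to the wells, and write $\psi_x=\alpha^{3n(x)}\tilde\psi_x$. At a barrier point, the eigenvalue equation becomes
$$B_x\tilde\psi_x=\tfrac12\sum_{x'\sim x,\ n(x')=n(x)-1}\tilde\psi_{x'}+O(\alpha^3)|\tilde\psi|,$$
where the last term is linear in $\tilde\psi$ with holomorphic coefficients. At $\alpha=0$ this system is triangular and extends positive values on the wells to positive values everywhere. Consequently, each $\alpha^{-6n(x)}\mathcal D_x(u)$ converges in $C^2$ on bounded sets to a positive function.

Since $\mathcal D$ is the gradient of the lowest eigenvalue, its Jacobian is symmetric. Thus
$$\|\partial\mathcal D/\partial u_x\|\le C_\eta\,\alpha^{6n(x)}. \tag{4.8}$$
Also, there is $c=c(\eta)\in(0,\eta^2]$ such that $\underline\rho_x=c\,\alpha^{6n(x)}$ satisfies $R(\rho)\ge\underline\rho$ for all probability vectors $\rho$ and all small $\alpha$.

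*Step 4: proof of (i)–(iv).* Let $\xi_W$ be the restriction of $\xi$ to the wells, and define
$$\|\xi\|_\eta=\eta^{-1}\|\xi_W\|+\eta\max_{x\in\text{barrier}}\alpha^{-6n(x)}|\xi_x|.$$
For $\alpha\le\eta$, the assertions in (i) about $\|\xi\|$ and $\underline\rho$ follow.

Let $\ell\ge c/2$ be a $C^2$ function with $\ell(t)=t$ for $t\ge c$. Define $\widetilde R$ like $R$, but evaluate $\mu_\alpha$ at $\alpha^{6n(x)}\ell(\alpha^{-6n(x)}\rho_x)$. Then $\widetilde R=R$ for $\rho\ge\underline\rho$. For bounded $Y$ and $\|\xi\|_\eta\le1$, the modified exchange-correlation term has $C^2$ norm at most $C_\eta\alpha^{4/3}$. So $u$ converges in $C^2$ to $K_0(Y+\xi_W)$ as $\alpha\to0$.

Consider a compact set of $(Y,s)$ on which the lowest eigenvalue of (4.1) is simple. By (4.6), (4.7) and $\|\xi_W\|\le\eta\|\xi\|_\eta$, the limiting occupations $\widehat\psi^2$ differ from $R_0(Y)$ by $O(\eta)$ in $C^2$. The limiting output has no $\xi_W$ component. Its scaled barrier values are bounded in $C^2$ uniformly in $\eta$, so they contribute $O(\eta)$ in the norm $\|\cdot\|_\eta$. Hence $\widetilde R-R_0\to0$ in $C^2$ on such sets, provided that $\alpha=\alpha(\eta)$ is small enough.

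Multiply this difference by an invariant $C^2$ cutoff in $(Y,s)$. We choose the cutoff independent of $\eta$, compactly supported where the lowest eigenvalue is simple, and equal to one where $\|Y\|\le2$ and the gap is at least $\delta/4$. This defines $\mathcal E_s$ and proves (i) and (ii). Statement (iii) follows from Step 3 and (4.7), since $\mu_\alpha\to0$ uniformly on bounded sets.

For the final wells, $K_0q_b=0$. Hence the lowest eigenvalue of $\kappa^2H_s+\operatorname{diag}(\langle q_b,K_0\rho\rangle)$ is simple, with constant squared eigenvector $Q_*$, for $\rho$ in some closed ball $\mathcal B$ about $Q_*$. Thus $R\to Q_*$ uniformly on $\mathcal B$, and Brouwer's theorem gives fixed points $\rho_*\to Q_*$. They satisfy $\rho_*\ge\underline\rho$. By the same observation, the map $\rho\mapsto\mathcal D(K_\alpha\rho+\mu_\alpha(\rho_*))$ has Lipschitz constant $o(1)$ on $\mathcal B$.

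Finally, for $t_*>0$ and any real $t$,
$$|\mu_\alpha(t)-\mu_\alpha(t_*)|\le C'\alpha^{4/3}t_*^{-2/3}|t-t_*|.$$
This follows from the bound on $\mu_\alpha'$ if $|t-t_*|\le t_*/2$, and from the bound on $\mu_\alpha$ otherwise. By (4.8), replacing $\mu_\alpha(\rho_*)$ with $\mu_\alpha(\rho)$ changes the output by at most
$$C_\eta'\sum_x\alpha^{6n(x)}\alpha^{4/3}\alpha^{-4n(x)}|\rho_x-\rho_{*,x}|.$$
For small $\alpha(\eta)$ this is $o(1)\|\rho-\rho_*\|$, which proves (iv). ∎

## 5. Convergence Theory.

We choose the parameters in the order $\varepsilon,\eta,s$. Constants in $O(\cdot)$ may now depend on $\beta,m,M,\omega$ and the flow chart, but not on $\varepsilon,\eta,s$ or $\nu$. Since $\eta$ is chosen after $\varepsilon$, the errors in Lemma 4.1 can be made smaller than any prescribed power of $\varepsilon$.

**5.1. Analysis of the Pulay Step.** To a run we associate the *schedule*
$$(e_0,0),\quad(e_1,m),\dots,(e_1,1),(e_1,0),\quad(e_2,m),\dots,(e_2,0),\quad\dots$$
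of output blocks. We first study a formal iteration which follows the schedule by definition. Afterwards we show that it coincides with Algorithm 1.

The formal iteration acts on vectors $(a,y,z,\xi)$, in which $a\in\mathbb R^2$ is an independent variable. An actual density is identified with the vector for which $a=a(Y)$. The formal output of the block $(e,l)$ is the sum of two terms. The first has occupations $Q$ from (4.4) on that block, amplitudes $D_{ei}\varpi_i$ and $\xi=0$; here $\varpi_i$ is evaluated at the variable $a_i$, with $\operatorname{sg}$ in place of the sign. The second is $\mathcal E_s(Y,\xi)$. The coefficients solve (2.3), whose norm ignores $a$, and S3 is applied to all components.

The *state* at the main step of $e$ consists of its input and the $m$ preceding inputs. For $e_0$, the preceding inputs are set to zero and are not used. Write the state as $(a,w)$, where $a$ belongs to the main input and $w$ collects everything else. The next $m+1$ formal steps define an equivariant map $F_{ee'}$ on states.

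LEMMA 5.1. *There are $\theta<\omega$ and $\Lambda$ such that, for small $\varepsilon$ and then small $\eta$, the maps $F_{ee'}$ satisfy the hypotheses of Lemma 3.1 with $O(\varepsilon)$ in place of $\varepsilon$. The sets $\Omega_e$ are products of balls about zero, with $|y|\le2$ and $\|\xi\|_\eta\le1$. Problem (2.3) has a unique solution, and its decoy coefficients are $O(\varepsilon^4)$.*

*Proof.* At first, ignore $\mathcal E_s$ and $\xi$. Every window contains exactly one main step. Let $(a,y,z)$ be its input, let $Q$ be its output occupations, and put $r=Q-y$. The other steps have inputs $(a^j,y^j,z^j)$ and outputs $Q^j$ in distinct decoy blocks. Write their coefficients as $\varepsilon^4\tilde c_j$. By (4.2), the objective in (2.3) is
$$\Big|r-\varepsilon^4\sum\tilde c_j(r+y^j)\Big|^2+\varepsilon^4\Big|\sum\tilde c_jQ^j-z-\varepsilon^4\sum\tilde c_j(z^j-z)\Big|^2.$$

Subtract $|r|^2$ and divide by $\varepsilon^4$. The result is a quadratic in $\tilde c$ whose coefficients are $C^3$ in $\varepsilon$ and the inputs. At $\varepsilon=0$ its Hessian is $2\operatorname{diag}(|Q^j|^2)$, and $|Q^j|^2\ge\frac14$. On bounded sets, the minimizer is therefore unique for small $\varepsilon$, and the next input is $C^3$ up to $\varepsilon=0$. At $\varepsilon=0$ we obtain
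$$\tilde c_j=\frac{\langle r,r+y^j\rangle+\langle z,Q^j\rangle}{|Q^j|^2}, \tag{5.1}$$
$$a_i^+=\Phi_{ei}(a_i),\qquad y^+=\lambda y+\beta Q,\qquad z^+=\lambda z+\beta\sum\tilde c_jQ^j. \tag{5.2}$$

In particular, all $m+1$ inputs produced by $F_{ee'}$ have the same $a^+$ and $y^+$ at $\varepsilon=0$. The window producing the last one contains all decoys of $e'$ and none of $e$. Its $z$ component is thus
$$(\lambda I+\beta\Pi(a))z+\text{a function of }(a,y),$$
where $\Pi(a)$ is the orthogonal projection onto the span of those decoy outputs. Let $|z|_e$ be the Euclidean norm after multiplying the decoy coordinates of $e$ by $\sqrt\lambda$. Since $e\ne e'$, the matrix $\lambda I+\beta\Pi(a)$ has norm at most $\sqrt\lambda$ from $|\cdot|_e$ to $|\cdot|_{e'}$.

Order the components of $w$ in four groups: $y$; $z$; the stored $(a^j,y^j)$; and the stored $z^j$. At $\varepsilon=0$, each new group is a linear image of its old value, with operator norm at most $\sqrt\lambda$, plus a function of $a$ and the earlier groups. We can therefore choose radii successively, beginning with $2$ for $y$, so that the products of balls are mapped strictly into one another.

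Fix $\theta\in(\sqrt\lambda,\omega)$. Use the maximum of the four group norms with weights $1,c,c^2,c^3$. For a small constant $c$, we have $\|D_wG\|\le\sqrt\lambda+O(c)<\theta$. Compactness gives $\Lambda$. For small positive $\varepsilon$, the maps change by $O(\varepsilon)$ in $C^2$, so these properties persist.

Now include $\mathcal E_s$ and $\xi$. For fixed $\varepsilon$, Lemma 4.1(i) shows that they change the Gram matrix in (2.3), and hence its solution, by $o(1)$ in $C^2$ as $\eta\to0$. The same holds for the new $(a,y,z)$. Each new $\xi$ equals $\lambda$ times the $\xi$ of the main input, up to $O(\varepsilon^4)$ in $C^2$. This estimate is independent of the dimension, since the mixing coefficients are scalars. We append the norms $\|\xi\|_\eta$ to the maximum, with balls of radius one. ∎

LEMMA 5.2. *For small $\varepsilon$ and then small $\eta$, choose $s$ by Lemma 3.1. There are rational vectors $\rho',\rho''$ such that, for every $\nu\ge1$, the vector $\rho_0=\rho'+\omega^\nu\rho''$ is a positive probability vector, and Algorithm 1 coincides with the formal iteration throughout the schedule.*

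*At every scheduled step, the lowest eigenvalue of (4.1) belongs to the scheduled block and has a gap of at least $\delta/4$. If $f$ is the node from which the scheduled edge leaves, then*
$$\|Y\|\le2,\qquad\|\xi\|_\eta\le1,\qquad P(Y)=p_f+O(\varepsilon^4),\qquad\|r_k\|\ge\tfrac1{10}. \tag{5.3}$$

*Proof.* On the initial block, put
$$Y'+\omega^\nu Y''=\tfrac14(1+\varepsilon\omega^\nu\tau_1)(1+\varepsilon\tau_2),$$
and put zero elsewhere. This vector has $a=(\omega^\nu,1)$ and $P=p_{\rm start}$. Let $\rho'$ be a rational probability vector, fixed by $\sigma_1$, sufficiently close to the normalization of $Y'+2\underline\rho$. Let $\rho''$ be a sufficiently close rational approximation of $Y''$, supported on the initial wells, with $\sigma_1\rho''=-\rho''$. By Lemma 4.1(i), for all $\nu$ we have $\rho_0\ge\underline\rho$, condition (3.3), and $P=p_{\rm start}+O(\varepsilon^4)$. Hence (3.4) holds for the formal iteration.

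Between the main step of $e$ and the next one, every new input has
$$P^+=\lambda P+\beta d_e+O(\varepsilon^4),$$
where $P$ refers to the main input. Together with (2.5), this proves the estimate for $P$ in (5.3).

Since $G$ is a contraction in $w$, all inputs have $(y,z)$ within $O(\varepsilon)$ of a reference sequence. This sequence obeys (5.1)–(5.2), is driven by the same main amplitudes, and starts with $z=0$ and $y$ uniform on the initial block. We estimate it next.

By (3.4), each reference output is uniform on four wells, or on two wells for a zero edge. The vector $y$ is a probability vector. By (P1), its mass on the current main block is at most $\lambda^{T-1}\le\frac18$. Therefore
$$\tfrac18\le\langle r,Q\rangle\le1,\qquad|r|^2\le2.$$
In (5.1), the vector $r+y^j$ equals $Q$ for decoys preceding the main step, and $Q+\beta r$ for those following it. By induction, $z\ge0$ and
$$\tfrac18\le\tilde c_j\le12+\bar z_j, \tag{5.4}$$
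where $\bar z_j$ is the sum of $z$ over the block of $Q^j$.

From one main step to the next, the sum $\bar z$ of a decoy block thus increases by at most $12$ if the block is used. Otherwise it is multiplied by $\lambda$. By (P1) and induction, before each use it is at most $24\lambda^{T-1}\le\delta/2$. After its use, and up to the next main step, (5.2) and (5.4) show that it is at least $\beta/8$.

We now compare the levels (4.3). The terms containing $\varepsilon^{-3}$ add up to $-\lambda/(2\beta\varepsilon^3)+O(\varepsilon)$ for edges leaving $f$. For other edges, including the fictitious one, they are at least $\lambda/(2\beta\varepsilon^3)-O(\varepsilon)$. The remaining terms are $O(1)$, and the final level is zero. So only the edges leaving $f$ compete.

Suppose that $f$ tests counter $i$. The main level of the zero edge minus that of the other edge is
$$\frac\chi2\Big((1-|a_i|)^2-\tfrac14(1-\omega)^2\Big)+O(\varepsilon).$$
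By (3.4), this favors the scheduled edge by at least $(1-\omega)^2/8-O(\varepsilon)$. The decoys of the competing edge lie at most $m\delta+O(\varepsilon)$ below its main level. By (3.1), they remain at least $\delta$ above the main level of the scheduled edge.

For the scheduled edge itself, measure levels from its main level and omit errors $O(\varepsilon)$. A decoy $l$ which is still to be used has its level in $[-l\delta,-l\delta+\delta/2]$. A decoy already used has level at least $\beta/8-m\delta\ge\delta$. The lowest blocks are therefore $l=m,m-1,\dots,0$ in this order, with margin $\delta/2-O(\varepsilon)$. The gap within the scheduled block is at least one. This proves the assertion about the lowest eigenvalue.

By (5.4), all mixing coefficients are positive for small $\varepsilon$. Hence S2 accepts them. Induction using Lemma 4.1(ii) now shows that all inputs are probability vectors above $\underline\rho$, that $a=a(Y)$, and that the formal outputs are the true ones.

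Finally, $\|Y\|\le1+O(\varepsilon)$. The residual is at least $\frac18-O(\varepsilon)$ at main steps. At decoy steps it is at least $\frac12\varepsilon^{-2}-O(1)$. This completes (5.3). ∎

**5.2. Global Behavior.** It remains to follow the iteration after the program has stopped.

LEMMA 5.3. *For small $\varepsilon$ and then small $\eta$, the following holds for every $\nu$. If the run on $\nu$ is finite, the iterates in Lemma 5.2 converge R-linearly to $\rho_*$.*

*Proof.* Let $k_0$ be the last scheduled step. First consider the exact well model, with $R=R_0$ and $\xi=0$. Assume that the window at $k_0$ has the properties in Lemma 5.2, and allow any coefficients satisfying (2.4). Since $p_{\rm stop}=0$,
$$P\big(\lambda Y_{k_0}+\beta R_0(Y_{k_0})\big)=O(\varepsilon^4). \tag{5.5}$$

If $\|Y\|=O(1)$, then $z=O(\varepsilon^{-2})$ and $a(Y)=O(\varepsilon^{-1})$. If also $|P(Y)|\le\lambda/8$, then $|d_e|\le2/\beta$ and (4.3) give
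$$E_{e,l}\ge\frac{\lambda}{4\beta\varepsilon^3}-O(\varepsilon^{-2})>0,$$
so that $R_0(Y)=Q_*$. We show inductively that all inputs after $k_0$ satisfy these two bounds.

Let $k\ge k_0$, and let $b_k$ be the largest norm of an input in the window. The current output has norm at most one. By (2.4),
$$\|Y_{k+1}\|,\ \Big\|\sum c_jR_0(Y_j)\Big\|\le1+(1+M)b_k.$$
Each decoy output is orthogonal to the other outputs in the window and has norm at least $\frac12\varepsilon^{-2}$. Its coefficient is therefore $O(\varepsilon^2(1+b_k))$. Using (5.5) and $P(Q_*)=0$, we find that the first $m+1$ inputs after $k_0$ satisfy $\|Y\|=O(1)$ and $P(Y)=O(\varepsilon^2)$.

From then on, all outputs in the window equal $Q_*$. Hence
$$Y_{k+1}-Q_*=-\lambda\sum c_jr_j,\qquad\|Y_{k+1}-Q_*\|\le\lambda\|Y_k-Q_*\|.$$
After $j$ further steps, this gives
$$\|Y-Q_*\|=O(\lambda^j),\qquad|P(Y)|=O\big(\min\{\varepsilon^2M^j,\lambda^j\}\big). \tag{5.6}$$
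For small $\varepsilon$, the last bound is below $\lambda/8$ for all $j$. This closes the induction.

Fix such an $\varepsilon$, and let $b_*$ be the radius of $\mathcal B$. By (5.6), there is an integer $j_*$ such that the whole window at $k_0+j_*$ lies within $b_*/8$ of $Q_*$ in the well model. For small $\eta$, the corresponding window of the grid system lies within $b_*/4$ of $Q_*$, uniformly over all finite runs and all choices in S2.

Indeed, otherwise take counterexamples with $\eta\to0$. Along a subsequence, the parameter $s$, the window at $k_0$ and the next $j_*$ coefficient vectors converge. By Lemma 4.1(i), (iii) and induction, the later inputs converge to a trajectory of the well model satisfying (2.4). This contradicts the choice of $j_*$.

Finally, write
$$\rho_{k+1}-\rho_*=\sum c_j\big(R(\rho_j)-\rho_*\big)-\lambda\sum c_jr_j.$$
While the window is in $\mathcal B$, Lemma 4.1(iv) and (2.4) give
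$$\|\rho_{k+1}-\rho_*\|\le(\lambda+o(1))\max_{k-m\le j\le k}\|\rho_j-\rho_*\|.$$
For small $\eta$ the factor is below one. The iterates then stay in $\mathcal B$ and converge R-linearly. ∎

THEOREM 5.4. *Let $\beta\in(0,1)$, $m\ge0$ and $1\le M<\infty$, and let Assumption 2.1 hold. For every program, there are a Hamiltonian (2.1) with rational mesh sizes, a solution $\rho_*$ of (2.2), rational vectors $\rho',\rho''$, and rational numbers $\omega\in(0,1)$ and $c_*>0$ with the following properties. For every integer $\nu\ge1$,*
$$\rho_0=\rho'+\omega^\nu\rho''$$
*is a positive probability vector, and Algorithm 1 started from it behaves as follows.*

*(i) If the program stops on $\nu$, then $\rho_k\to\rho_*$ R-linearly.*

*(ii) If it does not stop, then $(\rho_k)$ does not converge, and $\|R(\rho_k)-\rho_k\|\ge c_*$ for all $k$.*

*(iii) The residual stays at least $c_*$ for at least as many iterations as the program performs rounds.*

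*If $\beta$ is algebraic and $\mu_{xc}$ is semialgebraic over the real algebraic numbers, in particular if $\mu_{xc}=0$, then the entries of $V$ can be taken algebraic.*

*Proof.* Choose $\varepsilon$, then $\eta$, and then $s$ as above, and set $V=V_s$. Statement (i) is Lemma 5.3. The residual bounds follow from (5.3). If the run is infinite, $P(Y)$ keeps moving between small neighborhoods of distinct orthonormal vectors, so the iterates do not converge.

For the last assertion, take $\varepsilon,\kappa,\eta,\alpha$ and the radii rational, and the $\phi_b$ algebraic. Take $\operatorname{sg}$, $\ell$ and the cutoff piecewise polynomial with rational data. The maps $F_{ee'}$, their derivatives and the periodic orbits in Lemma 3.1 are then semialgebraic over the real algebraic numbers. Hence so is the nonempty set of solutions of (3.5). By the Tarski-Seidenberg principle, it contains an algebraic point $s$, and then $V_s$ is algebraic. ∎

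Along the schedule, the solution of (2.3) is unique and positive. Statements (ii) and (iii) therefore also hold for Pulay mixing without any bound on the coefficients. The bound is used only in (i).

COROLLARY 5.5. *Under the assumptions of Theorem 5.4, there is one fixed KS system with the following properties.*

*(i) No algorithm decides, given a positive rational probability vector $\rho_0$, whether Algorithm 1 converges. The same holds for the question whether the residual ever falls below a fixed tolerance in $(0,c_*]$.*

*(ii) No computable function of $\rho_0$ bounds, for all convergent runs, the number of iterations needed to bring the residual below $c_*$.*

*Proof.* Take a program whose stopping set is not recursive. The map $\nu\mapsto\rho'+\omega^\nu\rho''$ is computable, so either test in (i) would decide this set. A bound as in (ii) would, by Theorem 5.4(iii), bound the number of rounds on every stopping input. Running the program for that many rounds would again decide the set. ∎

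## 6. Conclusions.

For the finite-difference KS equation, SCF with damped simple mixing, or with damped Pulay mixing and bounded coefficients, can execute an arbitrary program. One orbital and a local potential suffice. Consequently, no computable condition on the data and the initial density is both necessary and sufficient for convergence. The contrast with regularization is sharp when $\mu_{xc}=0$. On the very same systems, the method of [18] drives the first-order residual to zero from every starting point [18, Corollary 4.10].

The result is a worst-case statement in exact arithmetic. The cell is small and elongated, the barriers are very high, and the potential has two exact symmetries and finitely many exactly tuned parameters. It says nothing about the frequency of failure for typical molecules. We have not treated the undamped case $\beta=1$, Broyden updates with unlimited memory, or the continuous equation with point nuclei.
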